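# Exact Stable Inversion with Multiple Time Delays: Necessary and Sufficient Conditions up to a Finite Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the references that a multivariable linear plant with finitely many point delays can reproduce exactly without pre-actuation. The plant may be non-square or rank deficient, with infinitely many zeros in the right half-plane and on the imaginary axis. Inputs are either finite sums of derivatives of bounded signals, or smooth with all derivatives bounded. For arbitrary delays, the criterion consists of a rank condition, a dead-time condition, and a growth bound for a sequence of delay-free problems. The last part reduces to explicit conditions at the zeros for commensurate delays, and for all vectors of $d$ delays outside a plant-dependent set of Hausdorff dimension at most $d-1$. This bound is attained for $d\ge2$. For such delays we also characterize tracking by bounded inputs, provided that the reference is sufficiently smooth and that either the imaginary zeros are finite in number or the reference settles exponentially to a sum of sinusoids. Delay-free plants need no such proviso.

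## I. Introduction

Inversion-based control starts from a feasibility question: can a given reference be produced exactly by a bounded input that begins at time zero?

Brockett and Mesarović posed the reproducibility problem [2], Silverman constructed multivariable inverses [3], and Moylan studied their stability [4]. For rational data, stable solvability of $PU=Y$ is decided by the Smith form over stable proper functions [5]; see also [6]. Devasia, Chen and Paden handled unstable zeros by pre-actuation [7].

Recently, Kürkçü and Tomizuka [1, Theorem 1] stated a test for finite-dimensional plants of any shape and rank: $Y$ must lie in the image of $P$ and vanish at its right half-plane zeros. As printed, this test needs corrections for directions, multiplicities and imaginary zeros (Example 1). It does not treat delays.

For delay systems, Wang, Zhang and Chiu described the dead times and unstable zeros that constrain the decoupling of stable plants [8]. Commensurate delays admit an algebraic theory for smooth signals without growth restrictions [9], but that theory does not extend to incommensurate delays [10]. Recent results on exact controllability and stabilization with incommensurate delays rest on uniform, corona-type lower bounds [11], [12].

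Inversion has to work without such bounds. The minors of the plant can have infinitely many common zeros, and their other zeros can come arbitrarily close to each other and to the imaginary axis. We make three contributions.

1) For arbitrary delays, we reduce exact inversion to delay-free problems of bounded degree (Theorem 1). The reduction loses finitely many derivatives, and it is exact for the two input classes named in the abstract.

2) For plants with polynomially separated zeros, we obtain an explicit test of the kind sought in [1] (Theorem 2). Corollary 1 gives its form for bounded inputs under the provisos in the abstract. Corollary 2 removes these provisos for a class containing every delay-free plant.

3) We prove separation for all commensurate delays, and for all delay vectors outside a set of Hausdorff dimension at most $d-1$ (Theorem 3). On a set of that dimension the explicit test can fail (Example 3).

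To our knowledge these results are new for plants with delays. The delay-free case is essentially classical. Grouping zeros and patching local solutions follows the interpolation theory of Berenstein and Taylor [13], and the use of adjugates follows the theory of linear equations over rings [16]. Theorem 3 is a metric counterpart of Ehrenpreis's separation conjecture for exponential polynomials with algebraic data (see [14]), which it does not settle. For prescribed frequencies, even the recent finiteness theorem for common zeros in [15] assumes Schanuel's conjecture.

Section II fixes the setting, Section III contains the theorems, Section IV gives examples, and Section V concludes.

## II. Preliminaries

### A. Algebraic and Analytic Preliminaries

Write $w=1/(s+1)$ and $\langle s\rangle=1+|s|$. Signals are distributions supported in $[0,\infty)$, capitals denote their Laplace transforms, and transfer functions act by causal convolution. We allow complex signals, since the real part of a solution of a real equation is again a solution. The positive constants $c,C,\kappa$ may change from line to line. The exponent $\kappa$ is an integer that never depends on the reference.

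For $k\in\mathbb Z$, let $\mathcal X^k$ be the Banach space of signals with
$$\|v\|_k\triangleq\|(s+1)^kv\|_{\infty}<\infty .$$
Thus $\mathcal X^0$ consists of the bounded signals. For $k>0$, $\mathcal X^k$ consists of those whose extension by zero has $k$ bounded derivatives, so they start from rest. Put $\mathcal X^{\infty}=\bigcap_k\mathcal X^k$ and $\mathcal X^{-\infty}=\bigcup_k\mathcal X^k$. We have $\|v\|_k\le\|v\|_{k+1}$ and
$$|V(s)|\le \|v\|_k\,|s+1|^{-k}/\Re s,\qquad \Re s>0. \tag{1}$$

A nonzero *quasi-polynomial* is a finite sum $Q=\sum_l p_l(s)e^{-h_ls}$ with nonzero polynomials $p_l$ and $0\le h_0<h_1<\cdots$. Its *dead time* is $h_0$ and its *degree* is $\max_l\deg p_l$. The following estimates are classical in substance [17].

**Lemma 1.** *Let $Q$ have dead time zero, and count zeros with multiplicity.*

*(i) Each closed unit disc contains at most $n_0$ zeros, for some $n_0\ge1$.*

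*(ii) $|Q(s)|\ge c\prod_{Q(\zeta)=0}\min(1,|s-\zeta|)$ for all $s\in\mathbb C$.*

*(iii) Zeros with $\Re\zeta\ge-1$ satisfy $e^{|\Re\zeta|}\le C\langle\zeta\rangle^\kappa$.*

*Proof.* The translates $\sigma\mapsto Q(s+\sigma)$ lie in the space spanned by $\sigma^ae^{-h_l\sigma}$, $a\le\deg p_l$. Their coefficient of $\sigma^{\deg p_0}$ is nonzero and independent of $s$, so their norms are bounded below.

Take $g_0$ in the unit sphere of this finite-dimensional space. Choose a circle about $0$, of radius in $(1,2)$, on which $g_0\neq0$. Every $g$ near $g_0$ satisfies $|g|\ge c$ on this circle and has the same number $p$ of zeros $\sigma_l$ inside it. The minimum modulus principle for $g/\prod(\sigma-\sigma_l)$ gives $|g(0)|\ge c4^{-p}\prod|\sigma_l|$. Compactness of the sphere proves (i) and (ii).

A large zero with $\Re\zeta\ge0$ satisfies $c\le|p_0(\zeta)|\le C\langle\zeta\rangle^\kappa e^{-h_1\Re\zeta}$, which proves (iii). ∎

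Let $\mathcal M$ be the algebra of transforms $G$ of measures $\mu$ on $[0,\infty)$ with $\|G\|_{\mathcal M}=\int e^{3t/4}d|\mu|<\infty$. Each $G\in\mathcal M$ acts on $\mathcal X^k$ with norm at most $\|G\|_{\mathcal M}$. If a quasi-polynomial $Q$ has degree at most $\nu$, then $w^\nu Q\in\mathcal M$.

**Lemma 2.** *(i) If $G\in\mathcal M$ and $\Re\zeta\ge-1/2$, then $\partial_\zeta G\triangleq(G-G(\zeta))/(s-\zeta)$ satisfies $\|\partial_\zeta G\|_{\mathcal M}\le4\|G\|_{\mathcal M}$.*

*(ii) Let $v\in\mathcal X^k$. If $\Re\zeta<0$, or if $\Re\zeta>0$ and $V(\zeta)=0$, then $\|(s-\zeta)^{-1}v\|_k\le\|v\|_k/|\Re\zeta|$.*

*Proof.* The kernel of $\partial_\zeta G$ is
$$t\mapsto-\int_{(t,\infty)}e^{\zeta(t-t')}d\mu(t'), \tag{2}$$
and $\int_0^{t'}e^{3t/4+(t'-t)/2}dt\le4e^{3t'/4}$. This gives (i).

In (ii) we may take $k=0$ and estimate $\int_0^te^{\zeta(t-t')}v(t')dt'$. In the second case this integral equals $-\int_t^\infty e^{\zeta(t-t')}v(t')dt'$. ∎

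Now let $N\ne0$ be a real $n_y\times n_u$ quasi-polynomial matrix of normal rank $r$, and let $\nu$ bound the degrees of its minors of all orders. The index $\alpha=(I,J)$ runs over the row and column sets of the **nonzero** $r\times r$ minors. Let $\delta$ be their least dead time, and put
$$F_\alpha=e^{\delta s}\det N[I,J].$$
Fix one of them with dead time zero, and call it $F=F_{\alpha_0}$. Let $m_\zeta$ be the least order of vanishing of the $F_\alpha$ at $\zeta$, and define
$$Z_R=\{\zeta:\Re\zeta>0,\ m_\zeta>0\},\qquad Z_0=\{\zeta:\Re\zeta=0,\ m_\zeta>0\}.$$

Let $T_\alpha$ be the $n_u\times n_y$ matrix that equals $\operatorname{adj}N[I,J]$ in rows $J$ and columns $I$, and is zero elsewhere. Two conditions on $v\in\mathcal X^{-\infty}$ will recur:

- **(C1) Rank.** $\operatorname{rank}[\,N(s)\ \ V(s)\,]\le r$ for $\Re s>0$.
- **(C2) Dead time.** Every $T_\alpha v$ is supported in $[\delta,\infty)$.

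Under (C2), $v_\alpha\triangleq e^{\delta s}T_\alpha v$ is a signal, and $\|v_\alpha\|_{k-\nu}\le C\|v\|_k$. Under (C1), $V$ is a meromorphic combination of the columns $J$. Cramer's rule then gives
$$Nv_\alpha=F_\alpha v. \tag{3}$$
Each entry of $T_\alpha N$ is zero or, up to sign, an $r\times r$ minor. Hence, if $v=Nu$ with $u\in\mathcal X^{-\infty}$, then (C1) and (C2) hold and
$$\text{each entry of }v_\alpha\text{ is a sum of terms }\pm F_\beta\,u^{(l)}, \tag{4}$$
where $u^{(l)}$ are the components of $u$.

### B. Problem Statement

Let $\tau\in(0,\infty)^d$, and let $z_l=e^{-\tau_ls}$ be the delay operators. Consider
$$\tfrac{d}{dt}\mathsf E(z)x=\mathsf A(z)x+\mathsf B(z)u,\qquad y_o=\mathsf C(z)x+\mathsf D(z)u, \tag{5}$$
with real polynomial matrices, $\mathsf E(0)=I$, and known bounded initial data. The delay-free case is $d=0$, and commensurate delays can be rewritten with $d=1$. We assume neither stability nor minimality.

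Let $P\ne0$ be the transfer matrix and $\Delta=\det(s\mathsf E-\mathsf A)$. Given a reference $y_o$, subtract the free response as in [1] to obtain $y=y_o-y_{ic}$. Exact tracking means $Pu=y$, that is,
$$Nu=v,\qquad N=\Delta P,\quad v=\Delta y. \tag{6}$$
Here $N$ is polynomial in $(s,z)$. If $y_o$ is bounded then $v\in\mathcal X^{-\infty}$, because $\Delta y_{ic}$ has compact support. If $\Delta\neq0$ on $\Re s\ge0$, then $Z_R\cup Z_0$ is the set of transmission zeros of $P$ there.

**Problem 1.** Given $v\in\mathcal X^{-\infty}$, decide whether (6) has a solution in $\mathcal X^{-\infty}$, in $\mathcal X^0$, or in $\mathcal X^\infty$.

*Remark 1.* The results hold for every real quasi-polynomial matrix $N\ne0$. To constrain the state as well as the input, apply them to the system matrix of (5).

## III. Main Results

### A. Right Inverse

We first construct a partition of unity from which the inverse will be assembled.

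Take $n_0$ from Lemma 1 for $F$, and put $\rho=1/(8n_0)$. Consider the union of the open discs of radius $\rho$ about the zeros of $F$. Each component contains at most $n_0$ zeros. Otherwise, a connected subfamily of at most $n_0+1$ discs would place more than $n_0$ zeros in a unit disc. Each component therefore has diameter at most $1/4$.

The components $\Omega_i$ that meet $\Re s\ge0$ are called *clusters*. They lie in $\Re s\ge-1/4$. Choose a zero $s_i\in\Omega_i$, and let $\pi_i$ be the monic polynomial whose roots are the zeros of $F$ in $\Omega_i$, with multiplicity. Lemma 1(i) gives $\sum_i\langle s_i\rangle^{-3}<\infty$.

For $g$ holomorphic near $\overline{\Omega_i}$, Hermite's formula gives its polynomial remainder modulo $\pi_i$:
$$\operatorname{rem}_i(g)(s)=\frac1{2\pi\mathrm j}\oint_{\partial\Omega_i}\frac{g(\zeta)}{\pi_i(\zeta)}\,\frac{\pi_i(\zeta)-\pi_i(s)}{\zeta-s}\,d\zeta. \tag{7}$$
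The contour has bounded length and stays at distance at least $\rho$ from all zeros of $F$. Thus $|F|$ and $|\pi_i|$ are bounded below on it. The coefficients of (7) in powers of $s-s_i$ are at most $C\max_{\partial\Omega_i}|g/\pi_i|$. These bounds are uniform in $i$.

**Lemma 3.** *For each integer $K\ge3$,*
$$1=(s+1)^K\Big(RF+\sum_i a_i\frac F{\pi_i}\Big),\qquad \Re s>0, \tag{8}$$
*where $R$ maps $\mathcal X^k$ boundedly into $\mathcal X^{k-2}$, and the polynomial $a_i$ maps $\mathcal X^k$ into $\mathcal X^{k-n_0}$ with norm $O(\langle s_i\rangle^{n_0-K})$.*

*Proof.* Set
$$a_i=\operatorname{rem}_i(w^K\pi_i/F),\qquad R=w^K/F-\sum_i a_i/\pi_i .$$
The coefficients of $a_i$ in powers of $s-s_i$ are $O(\langle s_i\rangle^{-K})$. This gives the stated operator bound.

Let $S$ consist of the points of $\Re s\ge-1/2$ at distance at least $\rho/2$ from all zeros of $F$. On $S$, Lemma 1 bounds $w^K/F$. Also $|a_i/\pi_i|\le C\langle s_i\rangle^{-K}$ at distance at least $\rho/2$ from the roots of $\pi_i$, since $\deg a_i<\deg\pi_i$. Hence $R$ is bounded on $S$.

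The poles cancel in each $\Omega_i$, and $\partial\Omega_i\subset S$. The maximum principle extends the same bound to every cluster. Every zero with $\Re\zeta>-\rho$ belongs to a cluster, so $R$ is holomorphic in $\Re s>-\rho$ and bounded on $\Re s\ge-\rho/2$. Thus $w^2R$ has a causal kernel of size $O(e^{-\rho t/2})$. ∎

Call a family of transfer functions $G_i$ *tame* if
$$\|G_ix\|_{k-\kappa}\le C\langle s_i\rangle^\kappa\|x\|_k\quad\text{for all }i,k,x.$$
Sums and products of boundedly many tame families are tame. Define
$$L_i=\operatorname{rem}_i(N),\qquad H_i=(N-L_i)/\pi_i .$$
By (7), the entries of $w^{\nu+n_0}(N-L_i)$ have $\mathcal M$-norm $O(\langle s_i\rangle^{\nu+n_0})$. Applying Lemma 2(i) at each root of $\pi_i$ shows that $H_i$ is tame. In the same way, $w^\nu F/\pi_i$ is bounded in $\mathcal M$ uniformly in $i$. Finally,
$$L_iu+\pi_iq=Nu+\pi_i(q-H_iu). \tag{9}$$

### B. Necessary and Sufficient Conditions for Arbitrary Delays

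The matrices $[\,L_i\ \ \pi_iI\,]$ contain no delays and have degree at most $n_0$. For integers $k$ and $\ell\ge0$, consider:

- **(C3) Local solvability.** Each equation $L_iu_i+\pi_iq_i=v$ has a solution, with $\|u_i\|_k+\|q_i\|_k\le C\langle s_i\rangle^\ell$ and $C$ independent of $i$.

**Theorem 1.** *Let the delays be arbitrary.*

*(a) For $v\in\mathcal X^{-\infty}$, equation (6) has a solution in $\mathcal X^{-\infty}$ if and only if (C1) and (C2) hold and (C3) holds for some $(k,\ell)$.*

*(b) There is an integer $\kappa_0$, depending only on $N$, with the following property. If $v\in\mathcal X^k$ and these conditions hold with $(k,\ell)$, then a solution exists in $\mathcal X^{k-\ell-\kappa_0}$.*

*(c) For $v\in\mathcal X^\infty$, a solution exists in $\mathcal X^\infty$ if and only if (C1) and (C2) hold and (C3) holds for every $k$ with one fixed $\ell$.*

*Proof.* ($\Rightarrow$) Conditions (C1) and (C2) were noted before (4). If $u\in\mathcal X^k$ is a solution, take $u_i=u$ and $q_i=H_iu$. By (9), this gives (C3) with $(k-\kappa,\kappa)$, proving necessity in (a) and (c).

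($\Leftarrow$) We prove (b), which implies sufficiency in (a) after lowering $k$. Put $p_i=q_i-H_iu_i$. Then
$$v=Nu_i+\pi_ip_i,\qquad \|u_i\|_{k'}+\|p_i\|_{k'}=O(\langle s_i\rangle^{\ell'}),$$
with $k'=k-\kappa$ and $\ell'=\ell+\kappa$.

Both $v$ and $Nu_i$ satisfy (C1) and (C2), so $\pi_ip_i$ does too. Hence $p_i$ satisfies (C1). It also satisfies (C2): on $t<\delta$, the signal $T_\alpha p_i$ solves the homogeneous differential equation with polynomial $\pi_i$, and it vanishes for $t<0$. Thus (3) applies to $p_i$.

Take $K=\ell'+n_0+3$ in Lemma 3 and define
$$u=(s+1)^K\Big[R\,v_{\alpha_0}+\sum_i a_i\Big(\frac F{\pi_i}u_i+(p_i)_{\alpha_0}\Big)\Big]. \tag{10}$$
The $i$th summand has norm $O(\langle s_i\rangle^{-3})$ in $\mathcal X^{k'-\nu-n_0}$, so the series converges. Therefore $u\in\mathcal X^{k-\ell-\kappa_0}$ with $\kappa_0=2\kappa+\nu+2n_0+5$. By (1) we may transform term by term. Using (3) and (8),
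$$NU=(s+1)^K\Big[RFV+\sum_i a_i\frac F{\pi_i}(NU_i+\pi_iP_i)\Big]=V .$$

For (c), part (b) gives a solution $x_k\in\mathcal X^k$ for each $k\ge1$. We modify these inductively. Put $h=x_{k+1}-x_k$, and let $\phi_\epsilon\ge0$ be a smooth function of integral one supported in $[0,\epsilon]$. Then $\phi_\epsilon*h\in\mathcal X^\infty\cap\ker N$, and
$$\|h-\phi_\epsilon*h\|_{k-1}\le2\epsilon\|h\|_k .$$
Subtracting $\phi_\epsilon*h$ from $x_{k+1}$, with $\epsilon$ small, arranges $\|x_{k+1}-x_k\|_{k-1}\le2^{-k}$. The resulting sequence converges to a solution in $\mathcal X^\infty$. ∎

### C. Algebraic Necessary and Sufficient Conditions

We now replace (C3) by conditions at the zeros.

**Definition 1.** The matrix $N$ is *separated* if, for some choice of $F$, every zero $\zeta$ of $F$ with $\Re\zeta\ge-1$ lies at distance at least $c\langle\zeta\rangle^{-\kappa}$ from each zero $\zeta'\ne\zeta$ of $F(-s)\prod_\alpha F_\alpha(s)$.

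Multiple zeros, common zeros and imaginary zeros are all allowed. The new conditions are:

- **(C4) Interpolation.** At each $\zeta\in Z_R$, every $V_\alpha$ vanishes to order at least $m_\zeta$.
- **(C5) No resonance, with index $k$.** The norms $\|(s-\zeta)^{-m_\zeta}v_\alpha\|_k$ are bounded uniformly over $\zeta\in Z_0$ and $\alpha$.

**Theorem 2.** *Let $N$ be separated.*

*(a) For $v\in\mathcal X^{-\infty}$, equation (6) has a solution in $\mathcal X^{-\infty}$ if and only if (C1), (C2) and (C4) hold and (C5) holds for some $k$.*

*(b) There is an integer $\kappa_1\ge0$, depending only on $N$, with the following property. If $v\in\mathcal X^k$ and these conditions hold with index $k$, then a solution exists in $\mathcal X^{k-\kappa_1}$.*

*(c) For $v\in\mathcal X^\infty$, a solution exists in $\mathcal X^\infty$ if and only if these conditions hold for every $k$.*

*Proof.* ($\Rightarrow$) Let $u\in\mathcal X^k$ be a solution. Statement (4) gives (C4). For $\zeta\in Z_0$, Lemma 2(i) gives
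$$\|w^\nu F_\beta/(s-\zeta)^{m_\zeta}\|_{\mathcal M}\le4^{n_0}\|w^\nu F_\beta\|_{\mathcal M}.$$
Hence (4) also gives (C5) with index $k-\nu$.

($\Leftarrow$) It suffices to prove (b), since (c) then follows by the last step in the proof of Theorem 1. For each root $\zeta$ of each $\pi_i$, we construct tame $e_\zeta,g_\zeta$ and a signal $u_\zeta$ with
$$1=e_\zeta+(s-\zeta)g_\zeta,\qquad e_\zeta v=Nu_\zeta,\qquad\|u_\zeta\|_{k-\nu}=O(\langle\zeta\rangle^\kappa). \tag{11}$$
Since $F$ is real, $-\bar\zeta$ is a zero of $F(-s)$. Separation therefore gives
$$\Re\zeta=0\quad\text{or}\quad|\Re\zeta|\ge c\langle\zeta\rangle^{-\kappa}. \tag{12}$$

*Case 1: $\Re\zeta<0$.* Take $e_\zeta=0$, $u_\zeta=0$ and $g_\zeta=(s-\zeta)^{-1}$. Tameness follows from (12) and Lemma 2(ii).

*Case 2: $\Re\zeta\ge0$.* Choose $\alpha$ such that $F_\alpha$ has order exactly $m=m_\zeta\ge0$ at $\zeta$, and put $\varphi=F_\alpha/(s-\zeta)^m$. Let $h$ be the dead time of $F_\alpha$. Apply Lemma 1(ii) to $e^{hs}F_\alpha$, divide by $|s-\zeta|^m$, and let $s\to\zeta$:
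$$|\varphi(\zeta)|\ge c\,e^{-h\Re\zeta}\prod_{F_\alpha(\zeta')=0,\ \zeta'\ne\zeta}\min(1,|\zeta-\zeta'|)\ \ge\ c\langle\zeta\rangle^{-\kappa}.$$
The last inequality uses separation, Lemma 1(i), and Lemma 1(iii) for $F$. Define
$$e_\zeta=\frac{\varphi}{\varphi(\zeta)},\qquad g_\zeta=\frac{1-e_\zeta}{s-\zeta},\qquad u_\zeta=\frac{(s-\zeta)^{-m}v_\alpha}{\varphi(\zeta)}.$$
Lemma 2(i), applied to $w^\nu F_\alpha$ and then to $w^\nu(1-e_\zeta)$, shows that $e_\zeta$ and $g_\zeta$ are tame. Identity (3) gives $Nu_\zeta=e_\zeta v$. The bound on $u_\zeta$ is immediate if $m=0$. It follows from (C5) if $\zeta\in Z_0$, and from (C4), (12) and Lemma 2(ii) if $\zeta\in Z_R$. This proves (11).

List the roots of $\pi_i$ as $\zeta_1,\dots,\zeta_p$, with multiplicity, so that $p\le n_0$. Telescoping gives
$$1=\sum_{l=1}^p e_{\zeta_l}\prod_{l'<l}(1-e_{\zeta_{l'}})+\pi_i\prod_{l=1}^pg_{\zeta_l}.$$
Applying this to $v$ yields
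$$v=N\Big[\sum_{l}\prod_{l'<l}(1-e_{\zeta_{l'}})\,u_{\zeta_l}\Big]+\pi_i\Big[\prod_lg_{\zeta_l}\,v\Big].$$
By tameness and (9), condition (C3) holds with $(k-\kappa,\kappa)$. Theorem 1(b) completes the proof. ∎

For bounded inputs, Theorem 2 has two consequences.

**Corollary 1.** *Let $N$ be separated, put $\kappa_2=\kappa_1+\nu$, and let $v\in\mathcal X^{\kappa_2}$.*

*(a) Suppose $Z_0$ is finite. A bounded solution exists if and only if (C1), (C2) and (C4) hold and $(s-\zeta)^{-m_\zeta}v_\alpha$ is bounded for all $\zeta\in Z_0$ and $\alpha$.*

*(b) Let $Z_0$ be arbitrary. Suppose that, for $t\ge0$, $(s+1)^{\kappa_2}v$ is a finite sum of constants and sinusoids plus $O(e^{-\beta t})$, with $\beta>0$. A bounded solution exists if and only if (C1), (C2) and (C4) hold and $V_\alpha/(s-\zeta)^{m_\zeta}$ has at most a simple pole at $\zeta$, for all $\zeta\in Z_0$ and $\alpha$.*

*Proof.* Write $m=m_\zeta$, and note that $v_\alpha\in\mathcal X^{\kappa_1}$.

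(a) The signal $x=(s-\zeta)^{-m}v_\alpha$ satisfies
$$x=w^mv_\alpha+\big(1-w^m(s-\zeta)^m\big)x .$$
The last multiplier lies in $w\mathcal M$, so it gains one derivative. By iteration, $x\in\mathcal X^{-\infty}$ implies $x\in\mathcal X^{\kappa_1}$. Both directions now follow from Theorem 2.

(b) Necessity follows from (C5) and (1). For sufficiency, take $\beta\le3/4$. Multipliers in $\mathcal M$ and time shifts preserve the assumed form. Hence $(s+1)^{\kappa_1}V_\alpha=M_1+M_0$, where $M_1$ is strictly proper rational with simple imaginary poles and $M_0$ has a kernel of size $O(e^{-\beta t})$. Then
$$\frac{M_1+M_0}{(s-\zeta)^m}=\partial_\zeta^mM_0+\Big[\frac{M_1}{(s-\zeta)^m}+\sum_{l<m}\frac{(\partial_\zeta^lM_0)(\zeta)}{(s-\zeta)^{m-l}}\Big].$$
By (2), the kernels of $\partial_\zeta^lM_0$, $l\le n_0$, are $O(e^{-\beta t})$ uniformly in $\zeta\in Z_0$. By hypothesis, the bracket has only simple imaginary poles, so its kernel is bounded. Its residues are uniformly bounded when $\zeta$ is at distance at least one from the poles of $M_1$, and only finitely many other $\zeta$ remain. Thus (C5) holds with index $\kappa_1$. ∎

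**Corollary 2.** *Suppose $F$ can be chosen as $\gamma s^\mu$, $\gamma\ne0$, plus terms of degree less than $\mu$, and no $F_\alpha$ has degree greater than $\mu$. This holds for every delay-free plant. For any $v\in\mathcal X^{-\infty}$, a bounded solution exists if and only if (C1), (C2) and (C4) hold and all the signals*
$$w^\mu v_\alpha,\qquad w^\mu(s-\zeta)^{-m_\zeta}v_\alpha\quad(\zeta\in Z_0)$$
*are bounded.*

*Proof.* Necessity follows from (4), $w^\mu F_\beta\in\mathcal M$, and Lemma 2(i).

Conversely, $F$ has finitely many zeros in $\Re s\ge-1$. Hence $N$ is separated, $Z_0$ is finite, and Theorem 2 gives a solution $u\in\mathcal X^{-p}$ for some $p\ge1$. Since $G=1-w^\mu F/\gamma$ lies in $w\mathcal M$, the signal
$$\tilde u=G^pu+\gamma^{-1}\sum_{l=0}^{p-1}G^l\,w^\mu v_{\alpha_0}$$
is bounded. By (3), $N\tilde u=G^pv+(1-G^p)v=v$. ∎

*Remark 2.* With delays, the smoothness required of a reference can exceed what the relative degree suggests. The plant $P=[\,w(1-2e^{-s})\ \ \ w^{p+1}\,]$ has no zeros and has a channel of relative degree one. Yet (1) forces $Y(\zeta)=O(|\zeta|^{-p-1})$ along $\zeta\in\ln2+2\pi\mathrm j\mathbb Z$ whenever the input is bounded. So $Y=w^p$ cannot be tracked by a bounded input.

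### D. Almost Every Delay Vector

For $f\in\mathbb C[s,z_1,\dots,z_d]$, write $f_\tau(s)=f(s,e^{-\tau_1s},\dots,e^{-\tau_ds})$. Put $W(s)=\langle s\rangle e^{|\Re s|}$.

**Theorem 3.** *Fix a polynomial $f\neq0$ and a real polynomial matrix $N(s,z)\ne0$. The following hold for every $\tau$ if $d\le1$, and for every $\tau$ outside a set of Hausdorff dimension at most $d-1$ if $d\ge2$.*

*(a) $f_\tau\not\equiv0$, and its distinct zeros satisfy $|\zeta-\zeta'|\ge cW(\zeta)^{-\kappa}$, with $c,\kappa$ depending on $f$ and $\tau$.*

*(b) $N$ is separated, so Theorem 2 and Corollary 1 apply.*

The proof uses globally subanalytic sets, which we call *definable*. They include semialgebraic sets and graphs of analytic functions restricted to compact boxes. They are closed under Boolean operations, products and projections. We need three facts from [18], [19]:

- **(O1)** In a definable family of subsets of $\mathbb R$, each member is a union of a uniformly bounded number of points and intervals.
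- **(O2)** A definable set with nonempty fibres over an open cube contains the graph of a real-analytic map on a smaller open cube.
- **(O3)** A positive definable function on a half-line $[h_0,\infty)$ is at least $h^{-\kappa}$ for some $\kappa$ and all large $h$.

*Proof.* Removing repeated factors and factors $z_l$ does not change the zero set of $f_\tau$. So assume that $f$ is nonconstant, squarefree, and divisible by no $z_l$. For (a), it suffices to prove
$$|f_\tau(s)|+|f_\tau'(s)|\ge cW(s)^{-\kappa}\quad\text{for all large }|s|. \tag{13}$$
Indeed, $|f_\tau''|\le CW(\zeta)^\kappa$ within distance one of a zero $\zeta$, so Taylor's formula separates $\zeta$ from the other zeros. The finitely many small zeros are isolated.

The case $d=0$ is clear. For $d=1$, let $D=\partial_s-\tau z\partial_z$, so that $f_\tau'=(Df)_\tau$. A common irreducible factor $g=\sum g_l(s)z^l$ of $f$ and $Df$ would divide $Dg$. Comparing degrees gives $Dg=\lambda g$ with $\lambda$ constant, that is, $g_l'=(\lambda+l\tau)g_l$. This forces $g$ to be a multiple of a power of $z$ by a constant, which is excluded. Hence $f$ and $Df$ are coprime, and $Af+B\,Df=p(s)\ne0$ for some polynomials $A,B,p$. This yields (13).

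Now let $d\ge2$, and fix an integer $L\ge1$. The parameter $\lambda=(a,b,t)$ ranges over $a\in\mathbb C$ with $|a|\ge2$, $b\in(\mathbb C\setminus\{0\})^d$, and $t\in[0,L]^d$. Define
$$\Phi_\lambda(\sigma,\xi)=\Big(a+\sigma,\ \big(b_l\,e^{-t_l\sigma-\xi_l(a+\sigma)/|a|}\big)_{l=1}^d\Big),\qquad G=f\circ\Phi_\lambda,$$
$$\psi(\lambda,\xi)=\min_{|\sigma|\le1}\big(|G|+|\partial_\sigma G|\big),\qquad \xi\in[0,1]^d.$$
The exponents stay in a fixed compact set, so $\psi$ is definable. It is also continuous.

*Step 1: for fixed $\lambda$, $\psi$ vanishes identically on no cube.* Otherwise (O2) gives an analytic $\sigma(\xi)$ on a smaller cube, with $G=\partial_\sigma G=0$ on its graph. Extend it holomorphically to nearby complex $\xi$. Both identities persist, and differentiating the first gives $\partial_\xi G=0$ on the graph.

At a point with image $(s,z)$, the Jacobian determinant of $\Phi_\lambda$ is $\prod_l(-sz_l/|a|)\ne0$. Thus the graph maps locally onto a complex $d$-dimensional manifold inside $\{f=0,\ \nabla f=0\}\subset\mathbb C^{d+1}$. This set has dimension at most $d-1$ because $f$ is squarefree, a contradiction.

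*Step 2: a uniform bound.* For $h\ge2$, let $\Lambda_h$ be the compact set of parameters with $|a|\le h$ and $1/h\le|b_l|\le h$. Put
$$\varepsilon(h)=\min_{\lambda\in\Lambda_h}\ \min_{x\in[0,1-1/h]^d}\ \max_{\xi\in x+[0,1/h]^d}\psi(\lambda,\xi).$$
This function is definable, and it is positive by Step 1 and compactness. By (O3), $\varepsilon(h)\ge h^{-\kappa_*}$ for some integer $\kappa_*\ge1$ and all large $h$. For such $h$ and $\lambda\in\Lambda_h$, the set
$$S_{\lambda,h}=\{\xi\in[0,1]^d:\psi(\lambda,\xi)<h^{-\kappa_*}\}$$
contains no closed axis-parallel cube of side $1/h$.

*Step 3: $S_{\lambda,h}$ is covered by $O(h^{d-1})$ cubes of side $1/h$.* Estimates of this kind are standard [20], and we give a direct argument. For a coordinate vector $\mathbf e_l$, consider the operations
$$S\mapsto\{x:x+[0,1/h]\mathbf e_l\subset S\},\qquad S\mapsto S+[-1/h,1/h]\mathbf e_l .$$
Each takes a uniformly bounded definable family to another one. By (O1) and Fubini's theorem, each changes volume by $O(1/h)$, uniformly in the parameters.

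Applying the first operation in all $d$ directions makes $S_{\lambda,h}$ empty, so $S_{\lambda,h}$ has volume $O(1/h)$. Applying the second in all directions gives a set of volume $O(1/h)$ that contains every grid cube of side $1/h$ meeting $S_{\lambda,h}$. This proves the claim.

*Step 4: summation.* Let $a$ range over large Gaussian integers, and let $t$ range over the $O(|a|^d)$ points of $|a|^{-1}\mathbb Z^d\cap[0,L]^d$. Every $\tau\in[0,L]^d$ has the form $t+\xi/|a|$ with $\xi\in[0,1]^d$. With $b_l=e^{-t_la}$, we have $G(\sigma,\xi)=f_\tau(a+\sigma)$.

Given $\eta>0$, choose $q\ge L$ with $q\eta>d+2$, and take $h=W(a)^q$. Then $\lambda\in\Lambda_h$. By Step 3, the set
$$E_a=\Big\{\tau\in[0,L]^d:\min_{|s-a|\le1}(|f_\tau|+|f_\tau'|)<h^{-\kappa_*}\Big\}$$
is covered by $O(|a|^dh^{d-1})$ cubes of side at most $1/h$. Over all $a$, the $(d-1+\eta)$th powers of these sides sum to at most
$$C\sum_a|a|^{d-q\eta}<\infty .$$
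So the points lying in infinitely many $E_a$ form a set of $(d-1+\eta)$-dimensional Hausdorff measure zero. Every other $\tau\in[0,L]^d$ satisfies (13), because the discs $|s-a|\le1$ cover all large $s$. Since $\eta$ and $L$ are arbitrary, (a) follows.

For (b), let $r$ be the rank of $N$ over $\mathbb R(s,z)$. Multiply the expressions $M(s,z)M(-s,1/z)$ over all nonzero $r\times r$ minors $M$, clear denominators by a monomial, and apply (a) to the result. For nonexceptional $\tau$, none of these minors vanishes identically. All the zeros in Definition 1 are then zeros of this product. Lemma 1(iii) replaces $W(\zeta)$ by a power of $\langle\zeta\rangle$. ∎

*Remark 3.* The exceptional set depends on the coefficients of the plant. By countability, one set of dimension at most $d-1$ serves all plants with algebraic coefficients. The proof supplies no numerical value for the exponents.

## IV. Examples

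**Example 1.** Three delay-free cases show why the condition $Y(\zeta)=0$, $\zeta\in Z_R$, of [1] must be refined. In each case $Z_R=\{1\}$ and $Y$ lies in the image of $P$.

- For $P=\operatorname{diag}((s-1)w^2,\ w)$ and $Y=(0,w^2)^T$, the input $U=(0,w)^T$ is bounded although $Y(1)\ne0$.
- For $P=(s-1)^2w^3$ and $Y=(s-1)w^3$, we have $Y(1)=0$, but the only solution is $u=e^t$. Condition (C4) fails.
- For $P=s(s-1)w^3$ and $Y=(s-1)w^3/s$, we have $Y(1)=0$, but the only solution is $u=t$. Condition (C5) fails.

**Example 2.** Take $\tau=(\ln2,\ln3)$ and
$$P=wN,\qquad N=[\,1-2z_1\ \ \ 1-3z_2\,].$$
The two entries vanish on $1+2\pi\mathrm j\mathbb Z/\ln2$ and $1+2\pi\mathrm j\mathbb Z/\ln3$. These sets come arbitrarily close at high frequency, so no uniform corona bound holds there.

Baker's theorem [21, Theorem 3.1] gives $|p\ln3-q\ln2|\ge\max(|p|,|q|,2)^{-\kappa}$ for integers $(p,q)\ne(0,0)$. Hence $N$ is separated, with $Z_R=\{1\}$, $m_1=1$, $Z_0=\emptyset$ and $\delta=0$. By Corollary 1, a reference $y\in\mathcal X^{\kappa_2+1}$ is produced by a bounded input exactly when
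$$\int_0^\infty e^{-t}y(t)\,dt=0.$$
Either input alone would impose infinitely many constraints.

**Example 3.** Liouville ratios are a known obstruction in division problems for difference operators; see [10], [22]. Here they show that Theorem 3 is sharp. Take $\tau=(1,\theta)$ and
$$P=wN,\qquad N=[\,(1-z_1)^2\ \ \ (1-z_2)^2\,].$$
The zeros of the entries are $2\pi\mathrm j\mathbb Z$ and $2\pi\mathrm j\mathbb Z/\theta$. Thus $N$ is separated whenever $\theta$ is not a Liouville number.

Let $\theta$ be a Liouville number. Then $Z_R=\emptyset$, $Z_0=\{0\}$, $m_0=2$ and $\delta=0$. Choose integers $2\le n_1<n_2<\cdots$ with
$$0<\epsilon_p\triangleq|1-e^{-2\pi\mathrm j\theta n_p}|\le n_p^{-p}.$$
Take $\phi\in C_c^\infty(0,2)$ whose integer translates sum to one, and set
$$g(t)=\phi(t)\sum_p\sqrt{\epsilon_p}\cos(2\pi n_pt),\qquad y=\ddot g,\qquad v=(s+1)y .$$
These signals are smooth and have compact support. They satisfy (C1), (C2), (C4), and (C5) with every index. The transform of $g$ at $2\pi\mathrm jn_p$ equals $\sqrt{\epsilon_p}/2$, so $|V(2\pi\mathrm jn_p)|\ge\sqrt{\epsilon_p}$.

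Suppose $v=Nu$ with $u\in\mathcal X^{-k}$, $k\ge0$. At $s=\epsilon_p+2\pi\mathrm jn_p$ we have $|N(s)|\le C\epsilon_p^2$, and (1) gives $|V(s)|\le C\epsilon_pn_p^k$. Since $V'$ is bounded on $\Re s\ge0$, it follows that $\sqrt{\epsilon_p}\le C\epsilon_pn_p^k$. Hence $1\le Cn_p^{k-p/2}$, which is false for large $p$.

For this plant, the test of Theorem 2 is therefore valid exactly when $\theta$ is not a Liouville number. The same argument applies to every positive multiple of $\tau$. The failing delay vectors thus form a dense set of Hausdorff dimension $1=d-1$. Adding unused delays gives dimension $d-1$ for every $d\ge2$.

## V. Conclusion

We characterized exact inversion of multivariable plants with arbitrary point delays, up to a finite loss of derivatives, with no restriction on rank or zeros. For commensurate delays and for almost every delay vector, the criterion consists of rank, dead-time, interpolation and resonance conditions. The bound on the dimension of the exceptional set is optimal. For merely bounded inputs, the characterization is exact under the hypotheses of Corollary 1 or Corollary 2. Determining the smallest loss of derivatives for a general delay plant remains open.
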